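# Exactness of the Ohta–Jasnow–Kawasaki Ansatz for the Infinite-Dimensional Ising Ferromagnet at Late Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Glauber dynamics of the nearest-neighbour Ising ferromagnet on $\mathbb Z^d$, with couplings $(2d)^{-1/2}$ and independent fair initial spins, is solved in the limit where $d\to\infty$ first and $t\to\infty$ afterwards. The solution is rigorous and holds at every fixed positive temperature. In this limit the configuration coincides, outside a vanishing fraction of sites, with the sign of a solution of the lattice heat equation started from the initial spins. The ansatz of Ohta, Jasnow and Kawasaki therefore becomes exact, sample by sample. The energy per spin is asymptotic to $-(2/\pi)\sqrt t$, and the autocorrelation approaches $(2/\pi)\arcsin\exp\{-(\sqrt{t'}-\sqrt t)^2/2\}$. Zero temperature and the opposite order of limits are not treated.

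&nbsp;

Few interacting spin systems allow an explicit description of their microscopic state after a sudden change of temperature. Nishimori and Yamana (NY) [1] obtained one for the Sherrington–Kirkpatrick (SK) model, to third order in the inverse temperature, and used it to refute the equipartitioning hypothesis of Coolen, Laughton and Sherrington [2]. They observed that their expansion keeps nearly the same form for short-range models without disorder. The simplest such model is the ferromagnet. It orders after a deep quench, and no finite order of the expansion describes the state it then reaches.

For this situation there is a long-standing guess. Ohta, Jasnow and Kawasaki (OJK) [3] proposed that the order parameter is the sign of a Gaussian field obeying the heat equation. Their ansatz underlies much of the theory of phase ordering [4]. It is an approximation, but it has been conjectured to become exact in infinite dimensions [5, 6], and a perturbative calculation supports this [7]. Hairer, Lê and Rosati [8] proved that the interfaces of the Allen–Cahn equation with generic initial data are *created* on the nodal set of a Gaussian field. We know of no proof, for an Ising-type model, that a Gaussian description survives the subsequent coarsening.

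In infinite dimensions one expects a reduction to a single spin in a self-consistent field [9]. Such reductions have been studied for the Glauber dynamics of the SK model [10]. For rotationally invariant couplings they were derived heuristically in discrete time [11] and for asynchronous updates [12], and proved for Langevin dynamics [13]. Extensions to deterministic matrices of bounded norm are given in [13–15]. The ferromagnet lies outside these results because its limiting spectrum is unbounded, and it is the far tail of the spectrum that drives the ordering.

This letter proves the OJK ansatz for the ferromagnet with couplings $(2d)^{-1/2}$, quenched from infinite temperature to any fixed positive temperature, when $d\to\infty$ is taken before $t\to\infty$. The first half, up to eq. (21), justifies the single-spin equations. It follows the general strategy of [13–15], with an additional argument for the spectral tail. The second half is the main contribution and solves these equations at late times, with no expansion in the temperature. The results are collected in the theorem containing eqs. (38)–(40).

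&nbsp;

The model consists of spins $\sigma_x=\pm1$, $x\in\mathbb Z^d$, with local fields $h=J\sigma$. Here $J_{xy}=(2d)^{-1/2}$ for nearest neighbours and $J_{xy}=0$ otherwise. Each site carries a Poisson clock of rate one. When the clock rings, the spin is redrawn with mean $\tanh\beta h_x$, so that the flip rate is
$$w_x=\tfrac12(1-\sigma_x\tanh\beta h_x).\tag{1}$$
The initial spins are independent and fair, and $0<\beta<\infty$ is fixed. The critical temperature grows like $\sqrt{2d}$ in these units, so every fixed $\beta$ is a deep quench.

The candidate for the OJK field is
$$\psi^\theta=e^{\theta J-\theta^2}\sigma(0).\tag{2}$$
It is a positive multiple of the solution of the lattice heat equation at time $\theta/\sqrt{2d}$. We shall compute
$$\mathcal E_d(t)=\mathbb E\,\sigma_0(t)h_0(t),\qquad \Omega_d(t,\theta)=\mathbb E\,\sigma_0(t)\psi_0^\theta .\tag{3}$$
The energy per spin is $-\mathcal E_d/2$.

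Let $\rho(f)$ denote the average of $f(\lambda)$ over a standard Gaussian $\lambda$. Put $m_n=\rho(\lambda^n)$ and $G(x)=\sum m_nx^n$. The free cumulants $\kappa_n$ are defined by the formal identity
$$G=1+xG\,\mathcal R(xG),\qquad \mathcal R(x)=\sum_{n\ge1}\kappa_{n+1}x^n.\tag{4}$$
They vanish for odd $n$, and for even $n$ they count the connected pairings of $n$ points [16]. By [17], for even $n\ge2$,
$$0<\kappa_n\le m_n\le\sqrt{n!},\qquad \kappa_n/m_n\to e^{-1}.\tag{5}$$

The shifted moment $m_n(\theta)=\rho((\theta+\lambda)^n)$ is a sum over partial pairings of $\{1,\dots,n\}$, with weight $\theta$ for each unpaired point. Call a nonempty interval *closed* if all its points are paired within it. Let $k_n(\theta)$ be the same sum restricted to partial pairings without closed intervals. Every partial pairing arises uniquely from one of these by inserting complete pairings into its gaps, including the two end gaps. Hence
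$$\sum_n m_n(\theta)x^n=G\sum_nk_n(\theta)(xG)^n.\tag{6}$$

We now introduce the single spin. It starts from a fair sign and flips at the rate (1) in the field
$$h(t)=g(t)+\int_0^t\Gamma(t,s)\sigma(s)\,ds ,\tag{7}$$
where $g$ is an independent centred Gaussian process with covariance $\Sigma$. Let $\sigma^{s,\pm}$ be the process driven by the same randomness but reset to $\pm1$ at time $s$. Define
$$C(t,s)=\mathbb E\,\sigma(t)\sigma(s),\qquad R(t,s)=\frac\beta2\,\mathbb E\Big[\operatorname{sech}^2\!\big(\beta h(s)\big)\{\sigma^{s,+}(t)-\sigma^{s,-}(t)\}\Big],\tag{8}$$
with $R(t,s)=0$ for $s>t$. The self-consistency conditions, of the same form as in [12, 13], are
$$\Gamma=\mathcal R(R),\qquad \Sigma=\sum_{p,q\ge0}\kappa_{p+q+2}\,R^pC(R^{\mathsf T})^q.\tag{9}$$
Products are compositions of integral kernels. The series converge because $R$ is causal and $|R|\le\beta$.

Our first task is to show that eqs. (7)–(9) have a unique solution, that it satisfies
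$$R\ge0,\qquad C(t,s)\ge e^{-|t-s|},\tag{10}$$
and that as $d\to\infty$ the quantities (3) tend to
$$\mathcal E(t)=(R\Sigma+\Gamma C)(t,t),\qquad \Omega(t,\theta)=e^{-\theta^2/2}\sum_{n\ge0}k_n(\theta)\,(R^nC)(t,0).\tag{11}$$

&nbsp;

Fix a time horizon $T$. In this part the constants $c$ depend on $\beta$ and $T$. We may replace $\mathbb Z^d$ by a torus with $N$ sites, whose side is even and so large that the quantities (3) change by at most $1/d$.

A uniformly chosen eigenvalue of $J$ is a sum of $d$ independent terms $\sqrt{2/d}\,\cos k_\mu$. Its law tends to the standard Gaussian. By Hoeffding's inequality it exceeds $K$ in modulus with probability at most $2e^{-K^2/4}$. For continuous $f$ of at most exponential growth,
$$\max_{x,y}\,|f(J)_{xy}-\rho(f)\delta_{xy}|\to0 .\tag{12}$$
Indeed, a site $x\ne0$ within $n<d$ steps of the origin has at least $d$ images under permutations of the coordinates, so $(J^n)_{0x}^2\le(J^{2n})_{00}/d$. This proves (12) for polynomials, and approximation in $L^2(\rho)$ gives the general case. The same argument applies on $\mathbb Z^d$.

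To cut off the spectrum we need a gradient bound of Bakry–Émery type [18] whose exponent is *linear* in the norm of the couplings. Let $M$ be symmetric, with zero diagonal, rows of Euclidean length at most one, and $\|M\|\le K$, where $K\ge1$. Write $\partial_jf$ for half the difference between the values of $f$ at $\sigma_j=1$ and $\sigma_j=-1$. The dynamics with fields $h=M\sigma$ has generator
$$L=\sum_i(\tanh\beta h_i-\sigma_i)\partial_i .$$
Put $v_j=\partial_je^{tL}f$, $v_{ij}=\partial_iv_j$ and $B_{ij}=\partial_j\tanh\beta h_i$. The product rule gives
$$(\partial_t-L)v_j=-v_j+\sum_iB_{ij}(v_i-2\sigma_jv_{ij}).$$
Since $L(v_j^2)-2v_jLv_j=4\sum_iw_iv_{ij}^2$, completing the square yields
$$(\partial_t-L)|v|^2\le\Big(2\|B\|+\max_j\sum_iB_{ij}^2/w_i\Big)|v|^2 .$$

Now $B_{ij}=\beta M_{ij}\operatorname{sech}^2\beta h_i+O(M_{ij}^2)$, so Schur's test gives $\|B\|\le\beta K+c$. Also $|B_{ij}|\le c|M_{ij}|w_i$, because $\operatorname{sech}^2\beta h_i\le4w_i$. With $\|\nabla f\|^2=\max_\sigma\sum_j(\partial_jf)^2$, the maximum principle gives
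$$\|\nabla e^{tL}f\|\le e^{cK}\|\nabla f\|\qquad(t\le T).\tag{13}$$

Let $\sigma^M$ be this process. Let $\tilde\sigma$ start from the same configuration and flip at the rates (1) in arbitrary adapted fields $\tilde h$. Differentiating $\mathbb E\,(e^{(t-s)L}f)(\tilde\sigma(s))$ in $s$, we get
$$|\mathbb Ef(\tilde\sigma(t))-\mathbb Ef(\sigma^M(t))|\le e^{cK}\|\nabla f\|\int_0^t\mathbb E|\tilde h(s)-M\tilde\sigma(s)|\,ds.\tag{14}$$
This also holds conditionally on the initial spins. Furthermore $\operatorname{Var}f(\sigma^M(t))\le e^{cK}\|\nabla f\|^2$. This follows from (13), the martingale formula for the variance, and the Poincaré inequality for the initial product measure.

Let $\lambda_K$ be $\lambda$ clipped to $[-K,K]$, and let $J_K$ be the corresponding function of $J$. It is an admissible $M$, since its diagonal vanishes on a bipartite lattice. For the true dynamics put
$$\varepsilon_K=\sup_{t\le T}N^{-1/2}\,\mathbb E|(J-J_K)\sigma(t)| .$$
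Take $D=J_{2K}-J_K$ and $f=(|D\sigma|^2+\operatorname{Tr}D^2)^{1/2}$. Then
$$|\partial_jf|\le 2\{|(D^2\sigma)_j|+(D^2)_{jj}\}/f,$$
and so $\|\nabla f\|\le4K$. The variance bound, applied to each centred variable $(D\sigma)_x$, gives $\mathbb Ef^2\le e^{cK}\operatorname{Tr}D^2$ under the dynamics of $J_{2K}$. Thus (14) and the Hoeffding bound imply
$$\varepsilon_K\le e^{cK}(e^{-K^2/8}+\varepsilon_{2K}).$$
Since $\varepsilon_K=0$ for $K\ge\sqrt{2d}$, iteration gives, uniformly in $d$,
$$\varepsilon_K\le\sum_{l\ge0}\exp(c\,2^{l+1}K-4^lK^2/8)\le c'e^{-K^2/9}.\tag{15}$$

By translation invariance, the quantities (3) are expectations of site averages. In the first we replace $J$ by $J_K$, at a cost $\varepsilon_K$. In the second we approximate $e^{\theta\lambda-\theta^2}$ in $L^2(\rho)$ by a bounded continuous function. Both averages then have gradients $O(KN^{-1/2})$. By (14) and (15), we may compute them with the dynamics of $J_K$, with an error that vanishes as $K\to\infty$.

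By (14) again, holding the fields constant during time steps of length $\delta$ costs only $O(e^{cK}\sqrt\delta)$. We are left with the recursion
$$h^k=J_K\sigma^k,\qquad \sigma^{k+1}_x=\begin{cases}\operatorname{sgn}(\tanh\beta h_x^k-\omega_x^k),&|\omega_x^k|\le1,\\ \sigma_x^k,&|\omega_x^k|>1,\end{cases}\tag{16}$$
where the $\omega_x^k$ are independent and uniform on $|\omega|\le(1-e^{-\delta})^{-1}$. We collect them, together with $\sigma_x(0)$, in a vector $\omega_x$ whose law is symmetric.

&nbsp;

The recursion is solved by the following Gaussian limit. Consider fields defined successively by
$$\xi_x^k=F_k(\omega_x,z_x^0,\dots,z_x^{k-1}),\qquad z^k=\sum_{l\le k}P_{kl}(J)\,\xi^l,\tag{17}$$
where the $P_{kl}$ are bounded and continuous, with $\rho(P_{kl})=0$. Let $Z$ be a centred Gaussian vector, independent of $\omega$, with covariance determined recursively by
$$\mathbb EZZ^{\mathsf T}=\rho(P\,\Xi P^{\mathsf T}),\qquad \Xi_{kl}=\mathbb E\,F_k(\omega,Z)F_l(\omega,Z).\tag{18}$$
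*Suppose that each $F_k$ is odd, grows at most linearly, is almost surely continuous at $(\omega,Z)$, and satisfies $\mathbb EF_kZ^l=0$ for $l<k$. Then $(\omega_0,z_0)$ tends to $(\omega,Z)$ in law and in second moments. Moreover $\mathbb E\,\xi_0^k(f(J)\xi^l)_0\to\rho(f)\Xi_{kl}$ for bounded continuous $f$.*

Gaussian regression shows that $\mathbb EF_kZ^l=0$ for all $l$. The last assertion therefore follows from the first by adding a step with $P=f-\rho(f)$.

To prove the first assertion, we begin with polynomial $F_k$, dropping the growth condition. We compare $J$ with $J'=O^{\mathsf T}\Lambda O$, where $\Lambda$ is the diagonal form of $J$ and $O$ is a Haar orthogonal matrix. By concentration on the orthogonal group, (12) holds for $J'$ in probability.

Take a two-edge-connected multigraph with a matrix on each edge. Assign a site to each vertex and multiply the corresponding matrix elements. We use the bound of Mingo and Speicher [19]: if the site of one vertex is fixed, the sum over all other sites is at most the product of the operator norms, in modulus. (They bound the norm of the matrix obtained by fixing two vertices. Our form follows on attaching a second vertex by two identity edges.)

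Let the matrices be bounded continuous functions $f_e$ of $J$, or of $J'$. We claim that $N^{-1}$ times the full sum has the same limit in both cases, and argue by induction on the number of edges. Consider the last ear of an ear decomposition of the graph. If it has an interior vertex, summing over that vertex merges two edges into one.

Otherwise the ear is a single edge $e$, whose removal leaves the graph two-edge-connected. The term $\rho(f_e)\delta_{xy}$ in (12) contracts this edge. Once the site of one endpoint is fixed, the remainder acts as a diagonal matrix of norm $o(1)$ at the other endpoint. Its contribution is $o(1)$ by the quoted bound, and the claim follows.

The site average of an even monomial in $(\omega_x,z_x)$ expands into sums over trees. Each vertex carries a monomial in $\omega$ with the same parity as the degree of that vertex. Expand the expectation over $\omega$ in joint cumulants. A cumulant vanishes unless its vertices occupy the same site and their total degree is even. The resulting graphs are connected with even degrees, and hence two-edge-connected. Odd monomials have mean zero. All moments therefore have finite limits, which are the same for $J$ and $J'$.

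For $J'$ these limits are found by conditioning, as in [20]. Put $\hat\xi^k=O\xi^k$ and $\hat z^k=Oz^k=\sum_lP_{kl}(\Lambda)\hat\xi^l$. Given its action on finitely many vectors, $O$ remains Haar distributed on their orthogonal complement. Thus $O$, or $O^{\mathsf T}$, sends the new component of a vector to an asymptotically Gaussian vector independent of the past.

Suppose inductively that the empirical law of $(\omega,z^{<k})$ has the asserted limit, and that $\hat\xi^{<k}$ is asymptotically Gaussian and independent of the eigenvalue. The vectors $\xi^{\le k}$ are asymptotically orthogonal to $z^{<k}$. Hence $\hat\xi^k$ is a linear combination of $\hat\xi^{<k}$ plus a fresh Gaussian vector. Since $\rho(P)=0$, the vectors $\hat z^{\le k}$ are asymptotically orthogonal to $\hat\xi^{\le k}$. Hence $z^k$ is a linear combination of $z^{<k}$ plus a fresh Gaussian vector. Orthogonality of $O$ gives (18).

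In this induction, a vector that is asymptotically a linear combination of earlier ones is replaced by that combination. The moment bounds just proved justify the replacement, and also the passage from empirical averages to expectations.

For general $F_k$, we approximate (17) in mean square by polynomial schemes, one step at a time. Approximate $F_k$ in $L^2(\omega,Z)$ by an odd polynomial, and subtract the linear function of $z$ that makes its mean derivatives vanish. This removes its projection on the span of $Z$, which is small. Then choose the earlier approximations much more accurate, and correct the mean derivatives for the slightly changed covariance. The continuity and growth of $F_k$, together with the Gaussian moments of the approximating fields, make the error in $\xi^k$ small. The bounded matrices $P_{kl}(J)$ pass this on to $z^k$. This proves the Gaussian limit.

We now put (16) into the form (17). We seek a strictly lower triangular matrix $\chi$ in the time indices and set $\xi=\sigma-\chi h$, so that $\sigma=(1-J_K\chi)^{-1}\xi$. For the moment, let $G$, $\mathcal R$ and $\kappa_n$ refer to the law of $\lambda_K$. Define
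$$G=G(\chi),\qquad Q=\rho\big(\lambda_K(1-\lambda_K\chi)^{-1}\big),\qquad P(\lambda)=\lambda_K(1-\lambda_K\chi)^{-1}-Q .$$
Then $h=z+Q\xi$, and by induction $\sigma_x^k$ is a function of $(\omega_x,z^{<k}_x)$. Its average over $\omega$ is smooth in $z$. Let $\chi_{kl}$ be its mean derivative in $z^l$ at $Z$. The earlier $\xi^l$ have zero mean derivatives, so the mean derivative of $h$ is the identity. Therefore $\xi^k$ also has zero mean derivatives, and Gaussian integration by parts gives the required orthogonality.

Since $G=1+\chi Q$, we obtain $h=g+\Gamma\sigma$ with $g=G^{-1}z$ and $\Gamma=QG^{-1}$. The mean derivative of $\sigma$ with respect to $g$ is $R=\chi G$. By (4), $\Gamma=\mathcal R(R)$.

Let $x$ and $y$ denote left multiplication by $\chi$ and right multiplication by $\chi^{\mathsf T}$. Regard $R$ and $\Gamma$ as power series in $\chi$. The Gaussian limit and the resolvent identity give
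$$C=\frac{R(x)-R(y)}{x-y}\,\Xi,\qquad \Sigma=\frac{\Gamma(x)-\Gamma(y)}{x-y}\,\Xi .\tag{19}$$
Eliminating $\Xi$ gives the matrix version of (9). Gaussian integration by parts gives the first formula in (11). Finally, since $\xi^0=\sigma(0)$ and $C_{k0}=(G\Xi)_{k0}$,
$$\mathbb E\,\sigma_0^k\,(f(J)\sigma(0))_0\to\Big[\rho\big(f(\lambda)(1-\lambda_K\chi)^{-1}\big)\,G^{-1}C\Big]_{k0}.\tag{20}$$
This extends to $f=e^{\theta\lambda-\theta^2}$ by approximation in $L^2(\rho)$. By (6), its expansion in powers of $R$ becomes the second formula in (11) as $K\to\infty$.

Now let $K\to\infty$ and $\delta\to0$ in any manner. The discrete spin is a continuous-time spin whose field is constant between grid times. Given $g$ and the ring times $\tau_j$, a path of either process has probability
$$\frac12\prod_j\frac{1+\sigma(\tau_j)\tanh\beta h(\tau_j)}2.\tag{21}$$
The kernel $R(t,s)$ in (8) is obtained by adding a ring at $s$ and differentiating in the field at that ring. In particular, $R_{kl}$ is the integral of $R(k\delta,s)$ over the $l$th time step.

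The kernels (8) are bounded and uniformly Lipschitz in $t\ge s$. Along a subsequence, $C$ converges uniformly and $R(t,\cdot)$ converges weakly, uniformly in $t$. In each of our series in $R$, the $n$th coefficient is a sum of at most exponentially many products of moments of total order $n+O(1)$. It is therefore $O(c^n\sqrt{n!})$, uniformly in $K$, whereas $R^n$ has norm at most $(\beta T)^n/n!$ on bounded functions. We may thus pass to the limit term by term, and then in (21). The limit solves (7)–(9).

To obtain (10), take $K\to\infty$ first, so that all $\kappa_n\ge0$, and use induction on the time step. Suppose that $\Gamma$ and $\Sigma$ are nonnegative so far. Given the clock, the spin is then an odd increasing function of $\sigma(0)$, of $g$ and of the variables $-\omega^k$, and it increases with any reset value. Thus $R\ge0$. Gaussian variables with nonnegative covariances are associated [21], so the conditional spin correlations are nonnegative. They equal one if no ring intervenes. This gives (10), and (9) continues the induction.

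For uniqueness, let a bar denote the modulus of the difference between two solutions. Put
$$D_1(t)=\int_0^t(\bar C+\bar R)(t,s)\,ds,\qquad D_2(t)=\bar\Sigma(t,t)+\int_0^t(\bar\Sigma+\bar\Gamma)(t,s)\,ds .$$
Since $C(t,t)=1$, eq. (9) gives $D_2(t)\le cD_1(t)+c\int_0^tD_1$. The derivatives of (21) of order at most three in the fields are absolutely summable over paths, uniformly in the number of rings. Linear interpolation of $(\Sigma,\Gamma)$ therefore bounds $\bar C(t,s)$ by
$$c\,\mathbb E\Big[\sum_{\tau_i,\tau_j\le t}\bar\Sigma(\tau_i,\tau_j)+\sum_{\tau_j\le t}\int\bar\Gamma(\tau_j,u)\,du\Big].$$
The same bound holds for $\bar R(t,s)$ with an extra ring at $s$. Integration over $s$ gives $D_1(t)\le c\int_0^tD_2$, and Gronwall's inequality gives $D_1=0$. This completes the proof of (10) and (11).

&nbsp;

We turn to the solution at late times. From here on, the constants implied by $O$, $\lesssim$ and $\asymp$ may depend on $\beta$ and on auxiliary parameters, but not on time. Put
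$$a(t)=\beta\,\mathbb E\operatorname{sech}^2\beta h(t),\qquad A(t)=\int_0^ta,\qquad \Delta A=A(t)-A(s),\qquad\Delta t=t-s.$$
The function $a$ is continuous, and $0<a\le\beta$. Differentiating (8) in $t$, and using $\sigma^{s,+}\ge\sigma^{s,-}$ and $0\le\tanh'\le1$, we find
$$\partial_tR=-R+V,\qquad R(s,s)=a(s),\qquad 0\le V\le\beta\,\Gamma R.\tag{22}$$
In particular, $R(t,s)\ge a(s)e^{-\Delta t}$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the single-spin process. Define
$$u_p=R^p\sigma,\qquad y_\lambda=\sum_{p\ge0}\lambda^pu_p,\qquad \tilde y_\lambda=y_\lambda-\sigma=\lambda Ry_\lambda.$$
All the products $\langle u_p(t),u_q(s)\rangle$ are nonnegative. This allows us to compare cumulants with moments term by term.

Gaussian integration by parts shows that $(Rg)(t)$ is the orthogonal projection of $\sigma(t)$ on the span of $g$. Therefore
$$\sum_{p,q\ge1}\kappa_{p+q}\langle u_p(t),u_q(t)\rangle=(R\Sigma R^{\mathsf T})(t,t)\le1.$$
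By (5), it follows that
$$\rho(\|y_\lambda(t)\|^2)\lesssim1.\tag{23}$$
On the other hand, $C(u,v)\ge e^{-(u-s)}e^{-(v-s)}$ for $u,v\ge s$. Together with the lower bound on $R$, this gives
$$\langle u_p(t),u_q(t)\rangle\ge e^{-2\Delta t}\frac{(\Delta A)^{p+q}}{p!\,q!}.$$
The left side of (23) is thus at least $\exp\{2(\Delta A)^2-2\Delta t\}$. We conclude that, for all $s\le t$,
$$(\Delta A)^2\le\Delta t+O(1).\tag{24}$$
This inequality says that $a$ is small on average over every long interval. It takes the place of a small $\beta$ in all that follows.

Its first use is to prove that, for every $b\ge\frac12$ and $\epsilon>0$,
$$\sum_{p\ge1}(2b)^{p/2}\sqrt{p!}\;R^p(t,s)\lesssim a(s)\exp\{b(\Delta A)^2-(1-\epsilon)\Delta t\}.\tag{25}$$
Let $I$ and $X$ be the causal kernels $1$ and $a(s)$. By (22), the kernel $\hat R=e^{\Delta t}R$ obeys
$$\hat R\le X+\beta I\sum_{k\ge1}\kappa_{k+1}\hat R^{k+1}.$$
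The corresponding equality is solved by a sum over plane trees. A leaf stands for $X$, and a vertex with $k+1$ children stands for $\beta\kappa_{k+1}I$. The estimate below shows that this sum converges, and by Gronwall's inequality it dominates $\hat R$.

Read in depth-first order, a forest of $p$ trees gives a word in $I$ and $X$ that ends in $X$. The forest is determined by this word and by the numbers $k_1,\dots,k_j$ attached to its $j$ internal vertices. It has $n=p+k_1+\dots+k_j$ leaves. The sum of *all* words with $j$ letters $I$ and $n$ letters $X$, ending in $X$, has kernel
$$a(s)\,\frac{(\Delta t)^j}{j!}\,\frac{(\Delta A)^{n-1}}{(n-1)!}.$$
Consequently
$$R^p(t,s)\le a(s)e^{-\Delta t}\sum_{k\ge0}\gamma_k\frac{(\Delta A)^{p+k-1}}{(p+k-1)!},\qquad \sum_k\gamma_kx^k=e^{\beta\Delta t\,\mathcal R(x)}.$$

We have $\kappa_{k+1}\le\sqrt{(k+1)\,k!}$. Also $\prod k_i!\le k!/j!$ whenever $k=\sum k_i$ and all $k_i\ge1$. For $v>1$, put $c_v=\sum_{k\ge1}\sqrt{k+1}\,v^{-k}$. Then
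$$\gamma_k\le v^k\sqrt{k!}\,\sum_j\frac{(c_v\beta\Delta t)^j}{(j!)^{3/2}}\lesssim v^k\sqrt{k!}\;e^{\epsilon\Delta t/2}.$$
Using $p!\,k!\le(p+k)!$ and then the Cauchy–Schwarz inequality, we bound the left side of (25) by a constant times
$$a(s)e^{-(1-\epsilon/2)\Delta t}\sum_{n\ge0}(n+1)^{3/2}\frac{(v\sqrt{2b}\,\Delta A)^n}{\sqrt{n!}}\lesssim a(s)\exp\{v^4b(\Delta A)^2-(1-\epsilon/2)\Delta t\}.$$
Taking $v$ close to one and using (24) proves (25).

Two consequences are immediate. The choice $b=0.55$, $\epsilon=0.05$ gives
$$R\le\Gamma\lesssim a(s)e^{-0.4\Delta t}.\tag{26}$$
Thus $h-g$ is uniformly bounded. Since $\Sigma(t,t)\ge1$, it follows that
$$a(t)\asymp\Sigma(t,t)^{-1/2}.\tag{27}$$
Secondly, the elementary bound $|\lambda|^p\le(2b)^{p/2}\sqrt{p!}\,e^{\lambda^2/(4b)}$ gives
$$\sum_{p\ge1}|\lambda|^pR^p(t,s)\lesssim\exp\Big\{\frac{\lambda^2}{4b}+b(\Delta A)^2-(1-\epsilon)\Delta t\Big\}.\tag{28}$$
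The integral of the left side over $s$ bounds $\|\tilde y_\lambda(t)\|$.

We can now show that (24) is asymptotically an equality at $s=0$:
$$A(t)\sim\sqrt t.\tag{29}$$
Let $0<\nu<1$, and suppose that $A(t)-\nu\sqrt t$ is unbounded below. Then there are arbitrarily large $t$ at which it attains its minimum over $[0,t]$. At such times $a(t)\le1/(2\sqrt t)$, and $\Delta A\le\nu\sqrt{\Delta t}$ for all $s\le t$. Choose $b>1$ and $\epsilon>0$ with $b\nu^2<1-\epsilon$. Then (28) gives $\|y_\lambda(t)\|\lesssim e^{\lambda^2/(4b)}$, and so
$$\Sigma(t,t)\le\rho(\lambda^2\|y_\lambda(t)\|^2)\lesssim1.$$
By (27), $a(t)$ is bounded below at these times, which is a contradiction. Together with (24), this proves (29).

Next we locate the relevant eigenvalues. For every $\zeta>0$ there is $c>0$ such that, for large $t$,
$$e^{-\lambda^2/4}\|y_\lambda(t)\|\le e^{-c\lambda^2}\quad\text{whenever}\quad\operatorname{dist}\big(\lambda/\sqrt t,\{0,\pm2\}\big)\ge\zeta.\tag{30}$$
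To see this, put $\lambda=x\sqrt t$ and $s=v^2t$, and multiply (28) by $e^{-\lambda^2/4}$. By (29), the exponent divided by $t$ is at most
$$\frac{x^2}4\Big(\frac1b-1\Big)+b(1-v)^2-(1-v^2),$$
up to an error $\epsilon+o(1)$ that is uniform in $v\in[0,1]$. At $b=1$ this expression equals $-2v(1-v)$, and its derivative in $b$ is $(1-v)^2-x^2/4$. If $x\notin\{0,\pm2\}$, then for each $v$ some $b$ near one makes it negative. Compactness proves (30) for $|x|\le3$. For $|x|\ge3$, the choice $b=\frac32$ makes the expression at most $-x^2/36$.

&nbsp;

The weights of the two possible peaks at $\lambda\approx\pm2\sqrt t$ are
$$S_\pm(t)=\rho\big(\mathbf 1_{\pm\lambda>\sqrt t}\,\|\tilde y_\lambda(t)\|^2\big).$$
They are bounded by (23), and $S_-\le S_+$ by positivity. By (26), each single term of the series (9) is bounded in time. We may therefore replace $\kappa_n$ by $m_n/e$ to leading order. Using (23) and (30), we obtain
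$$\Sigma(t,t)=\frac{4t}e(S_++S_-)+o(t),\qquad \mathcal E(t)=\frac{2\sqrt t}e(S_+-S_-)+o(\sqrt t).\tag{31}$$
For the second formula, note that $\Gamma C$ is bounded and that $\sum m_{p+q+2}\langle u_{p+1},u_q\rangle=\rho(\lambda\langle\tilde y_\lambda,y_\lambda\rangle)$.

Equation (22) gives
$$\tfrac12\,\partial_t\|\tilde y_\lambda\|^2=(\lambda a-1)\|\tilde y_\lambda\|^2+\lambda\langle\tilde y_\lambda,\,a\sigma+Vy_\lambda\rangle.\tag{32}$$
The last term is nonnegative for $\lambda>0$. By (30), the moving endpoint $\sqrt t$ contributes an exponentially small term to $S_+'$. This is negligible relative to $S_+$, because $\|\tilde y_\lambda\|\ge e^{-t}(e^{\lambda A}-1)$ and (29) imply $S_+\ge e^{-o(t)}$. For large $t$ we thus have
$$(\log S_+)'\ge2\sqrt t\,a-3.$$
By (27) and (31), the right side exceeds one whenever $S_+$ is below a small fixed constant. Hence $S_+$ is eventually bounded away from zero.

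Put $\alpha(t)=(1+t)^{-1/2}$. Equations (31), (27), (26) and (22) now give
$$a\asymp\alpha,\qquad |h-g|\lesssim\alpha,\qquad V(t,s)\lesssim\alpha(t)^2e^{-\Delta t/3}.\tag{33}$$
In particular, $a(t)\sim\beta\,\mathbb E\operatorname{sech}^2\beta g(t)\sim\sqrt{2/(\pi\Sigma(t,t))}$.

Return to (32) and integrate over $\pm\lambda>\sqrt t$. By the Cauchy–Schwarz inequality and (23), the term containing $\sigma$ tends to zero. The term containing $V$ is $O(t^{-1/2})$, since $\rho(\lambda^2\|\tilde y_\lambda\|^2)=O(t)$. Hence
$$S_\pm'=2(\pm2\sqrt t\,a-1)S_\pm+o(1).$$
It follows that $S_-\to0$. Then (31) gives $2\sqrt t\,a\sim\sqrt{2e/(\pi S_+)}$, so that
$$(\sqrt{S_+})'=\sqrt{2e/\pi}-\sqrt{S_+}+o(1).$$
This stable equation yields
$$S_+\to\frac{2e}\pi,\qquad a(t)\sim\frac1{2\sqrt t},\qquad \mathcal E(t)\sim\frac4\pi\sqrt t.\tag{34}$$

To identify the configuration itself we need the shape of the peak. Let $U_\lambda$ solve
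$$U'=(\lambda a-1)U+\lambda VU,\qquad U(0)=1,$$
and let $\lambda$ be *complex*, with $|\lambda-2\sqrt t|\le\sqrt t/10$. For large $t$, eq. (34) gives $a(s)\operatorname{Re}\lambda\ge0.9$ for all $s\le t$.

Put $r=U'/U$. Suppose that, up to some time $s\le t$, we have $U\neq0$ and $\operatorname{Re}r+\frac13\ge\frac15a\operatorname{Re}\lambda$. Since $\alpha$ decreases, (33) implies
$$|r(s)-\lambda a(s)+1|\lesssim|\lambda|\,\alpha(s)^2\int_0^se^{-c|\lambda|\alpha(s)(s-u)}\,du\lesssim\alpha(s).$$
For large $t$ this improves the assumed inequality to $\operatorname{Re}r+\frac13\ge\frac14a\operatorname{Re}\lambda$. It also keeps $r$ bounded, so $U$ cannot vanish. By continuity, the estimate holds on all of $[0,t]$.

Thus $\log U_\lambda(t)=\lambda A-t+\eta$, where $\eta$ is analytic in the disc, $\partial_t\eta=O(t^{-1/2})$ and $\eta=O(\sqrt t)$. On the real interval $W_t=\{|\lambda-2\sqrt t|\le\sqrt t/20\}$, Cauchy's estimates give
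$$\partial_\lambda\eta=O(1),\qquad\partial_\lambda^2\eta=O(t^{-1/2}),\qquad\partial_\lambda\partial_t\eta=O(t^{-1}).$$
The function $\log U_\lambda(t)-\lambda^2/4$ is therefore strictly concave on $W_t$. We define $2\theta(t)$ to be its maximum point. Then $\theta=A+O(1)$, and the implicit function theorem gives $\theta'\sim a\sim1/(2\sqrt t)$. Expanding about the maximum, we find, for some $c_t>0$,
$$U_\lambda(t)=c_t\,e^{\theta\lambda-\theta^2}\exp\Big\{O\Big(\frac{(\lambda-2\theta)^2}{\sqrt t}\Big)\Big\}\qquad(\lambda\in W_t).\tag{35}$$

Let $U(t,s)$ be the solution that vanishes before time $s$ and equals one at time $s$. Variation of constants gives
$$y_\lambda(t)=U(t)\sigma(0)+\int_0^tU(t,s)\{d\sigma(s)+\sigma(s)\,ds\}.$$
For $\lambda\in W_t$, positivity of $V$ implies $0\le U(t,s)\le U(t)/U(s)$. For large $t$ it also implies $U(s)\ge e^{\lambda A(s)-s}\ge e^{\lambda A(s)/3}$ for all $s\le t$. The integral is therefore at most, in modulus,
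$$U(t)\Big\{2\sum_je^{-\lambda A(\tau_j)/3}+\int_0^\infty e^{-\lambda A(s)/3}\,ds\Big\},$$
where the $\tau_j$ are the ring times. Since $A(s)\gtrsim\min(s,\sqrt s)$, the braces tend to zero in $L^2$ as $\lambda\to\infty$. Only the initial spin contributes to the peak.

The function $e^{\theta\lambda-\theta^2}$ is a unit vector in $L^2(\rho)$, and its square tilts $\rho$ to the unit Gaussian centred at $2\theta$. Comparing (35) with (30) and (34), we get $c_t^2\to2e/\pi$. Since $\log c_t=\theta^2-t+O(\sqrt t)$, this shows that $\theta(t)=\sqrt t+O(1)$. Using (23) outside $W_t$, we also obtain
$$e^{-\theta^2/2}\sum_nm_n(\theta)\langle u_n(t),\sigma(0)\rangle=\rho\big(e^{\theta\lambda-\theta^2}\langle y_\lambda(t),\sigma(0)\rangle\big)\to\sqrt{2e/\pi}.\tag{36}$$

The left side differs from $\Omega(t,\theta)$ in (11) only in having $m_n(\theta)$ in place of $k_n(\theta)$. Only terms with $n\sim2t$ matter. Indeed, with $\pi_n(\mu)=e^{-\mu}\mu^n/n!$,
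$$e^{-\theta^2/2}m_n(\theta)\le2^{n/2}\sqrt{n!}\int e^{-(\lambda-2\theta)^2/4}\,\pi_n(\lambda^2/2)^{1/2}\,d\lambda .$$
The integral is exponentially small in $t$, uniformly for $|n-2t|\ge\zeta t$. Meanwhile (24) and (25), with $b=1$, give $\sum_n2^{n/2}\sqrt{n!}\,\|u_n(t)\|\le e^{o(t)}$.

For $n\sim2\theta^2\to\infty$ we claim that $k_n(\theta)/m_n(\theta)\to e^{-1/2}$. This ratio is the probability that a weighted random partial pairing has no closed interval. By Laplace's method, the integral defining $m_n(\theta)$ is concentrated at $\theta+\lambda\sim2\theta$, so $m_n(\theta)/m_{n-2}(\theta)\sim4\theta^2$. The $j$th binomial moment of the number of pairs $\{i,i+1\}$ is
$$\binom{n-j}j\frac{m_{n-2j}(\theta)}{m_n(\theta)}\to\frac{2^{-j}}{j!}.$$
This number is thus asymptotically Poisson with mean $\frac12$.

For longer intervals, the recursion $m_k(\theta)=\theta m_{k-1}(\theta)+(k-1)m_{k-2}(\theta)$ gives $m_k(\theta)\ge(\theta^2+k-1)\,m_{k-2}(\theta)$. The expected number of closed intervals of length at least four is therefore at most
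$$n\sum_{2\le l\le n/2}\ \prod_{i=1}^l\frac{2i-1}{\theta^2+2i-1}=O(\theta^{-2}).$$
The claim follows. Since all terms in (36) are nonnegative, we arrive at
$$\Omega(t,\theta(t))\to\sqrt{2/\pi}.\tag{37}$$

The value $\sqrt{2/\pi}$ is the largest correlation that a spin can have with a standard Gaussian variable, and only the sign of that variable attains it. This gives our result.

&nbsp;

**Theorem.** *Consider the dynamics (1) on $\mathbb Z^d$, with couplings $(2d)^{-1/2}$, independent fair initial spins and any fixed $0<\beta<\infty$. There is a deterministic function $\theta(t)=\sqrt t+O(1)$, depending on $\beta$, such that*
$$\lim_{t\to\infty}\ \limsup_{d\to\infty}\ \mathbb P\Big\{\sigma_0(t)\ne\operatorname{sgn}\big(e^{\theta(t)J}\sigma(0)\big)_0\Big\}=0.\tag{38}$$
*The energy per spin has a limit $E(t)$ as $d\to\infty$, and*
$$E(t)\sim-\frac2\pi\sqrt t\qquad(t\to\infty).\tag{39}$$
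*The autocorrelation satisfies*
$$\lim_{t\to\infty}\ \sup_{t'\ge t}\ \limsup_{d\to\infty}\ \Big|\,\mathbb E\,\sigma_0(t)\sigma_0(t')-\frac2\pi\arcsin e^{-(\sqrt{t'}-\sqrt t)^2/2}\Big|=0.\tag{40}$$

*Proof.* Equation (39) is contained in (11) and (34). By (12) and the central limit theorem, as $d\to\infty$ the variables $\psi_0^\theta$ converge jointly to $e^{-\theta^2/2}\sigma_0(0)$ plus a centred Gaussian family independent of $\sigma_0(0)$. Their total covariance tends to $e^{-(\theta-\theta')^2/2}$. In the iterated limit, $\psi=\psi_0^{\theta(t)}$ is therefore standard Gaussian, and (37) says that $\mathbb E\{|\psi|-\sigma_0(t)\psi\}\to0$. For every $\zeta>0$,
$$\mathbb P\{\sigma_0(t)\ne\operatorname{sgn}\psi\}\le\mathbb P\{|\psi|\le\zeta\}+\frac1{2\zeta}\,\mathbb E\{|\psi|-\sigma_0(t)\psi\},$$
which proves (38).

The signs of two standard Gaussian variables with correlation $q$ have correlation $(2/\pi)\arcsin q$. Since $\theta'(t)\sim1/(2\sqrt t)$, we have $\theta(t')-\theta(t)=(1+o(1))(\sqrt{t'}-\sqrt t)$, uniformly in $t'\ge t$. Hence (40) follows from (38). ∎

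&nbsp;

Equation (38) gives more than the probability distribution of the configuration, since it determines the configuration from the initial spins. In the same iterated limit, two samples with a common initial state and independent thermal noise agree on a fraction of sites tending to one. In the language of [22], nature prevails completely over nurture. The temperature enters only through the bounded shift $\theta(t)-\sqrt t$.

It is instructive to compare this with the expansion of NY. To first order in $\beta$, eq. (11) gives $\mathcal E(t)=\beta(1-e^{-2t})$. This is their effective inverse temperature for an infinite-temperature start, so at this order the ferromagnet and the SK model are indistinguishable. The equations for the two models differ through the cumulants $\kappa_n$ with $n\ge4$, which vanish for the SK model. The late-time state is governed by orders $n$ proportional to $t$, and for that reason it is invisible at any fixed order in $\beta$.

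Regarding the scope of the theorem, the order of limits is essential to the proof. The nearest-neighbour correlation is $\mathcal E_d(t)/\sqrt{2d}$, so the domains in our regime are not large compared with the lattice spacing. Correspondingly, the heat equation runs for a time of about $\sqrt{t/(2d)}$, whereas in the continuum theory of OJK this time is proportional to $t$. The conjecture of [5, 6] concerns that continuum regime, where $t\to\infty$ is taken first, and it remains open. Zero temperature is also excluded, because both (13) and (22) require finite $\beta$.

&nbsp;
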